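# A subsampled F-test for very small p-values in massive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massive data sets produce very small p-values, and counting resamples resolves a p-value $p$ only after about $1/p$ iterations. We propose a randomized test that uses the point estimate and evaluations of the estimator on small weighted subsets. We assume independent data, a parameter of fixed dimension, and an estimator that is a smooth, nondegenerate function of a bounded Hilbert-valued mean, with a known bound on the regularity constants. The test has a budget parameter $\kappa$. In exact arithmetic its expected running time is $\kappa$ times a power of $\log\kappa$, whatever the sample size $n$. If $\kappa\to\infty$ and $\kappa=o(n)$, its size is $\alpha(1+o(1))$ uniformly over all levels $\alpha\in(0,1)$. Near the null hypothesis, it recovers the full-sample empirical likelihood p-value $p$ on the logarithmic scale when $\kappa\gg\log(1/p)$, and in ratio when $\kappa\gg\log^2(1/p)$. A lower bound for the mean shows that both budgets are optimal up to powers of $\log\log(1/p)$. The proof includes a nonparametric Wilks theorem with vanishing relative error throughout the range $\log(1/\alpha)=o(n)$. We also treat exponentially $\psi$-mixing time series, at the cost of powers of $\log n$.

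Keywords: Computational cost, Empirical likelihood, Moderate deviations, Subsampling

## 1 Introduction

Large studies often test millions of hypotheses, so decisions are made at levels such as $10^{-8}$. At such levels a small absolute error in a p-value guarantees nothing. The rejection probability must be right in relative terms. Jordan (2013) asked what inferential accuracy can be guaranteed within a given time as the data grow. We study this question for very small p-values.

The Bag of Little Bootstraps (BLB) of Kleiner et al. (2014) lowers the cost of the bootstrap by evaluating the estimator on small weighted subsets. The subsampled double bootstrap (SDB) of Sengupta, Volgushev and Shao (2016) draws one resample from each of many subsets. In their Remark 4.3, those authors leave open whether SDB is suitable for p-values. Later work has optimized the tuning of these methods (Ma, Leng and Wang, 2023) and reduced the number of resamples needed for confidence intervals (Lam, 2022; He, Lam and Yan, 2026). It concerns standard errors and fixed confidence levels.

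Two difficulties arise in the far tail. The first is computational. A frequency of exceedances needs about $1/p$ resamples to resolve $p$. Importance resampling (Johns, 1988) and saddlepoint approximations (Davison and Hinkley, 1988) avoid this, but work with all $n$ observations and their influence values.

The second difficulty is statistical. Normal calibration of a studentized mean is accurate in relative terms for $\log(1/\alpha)=o(n^{1/3})$ (Jing, Shao and Wang, 2003), and bootstrap calibration for $\log(1/\alpha)=o(n^{1/2})$ (Fan, Hall and Yao, 2007). These results allow unbounded data. For empirical likelihood, Owen (1990) proved the chi-squared limit and Kitamura (2001) controlled the exponential rate of the type I error. Relative error results for likelihood-type statistics are available in parametric models and under density assumptions (Barndorff-Nielsen, 1986; Robinson, Ronchetti and Young, 2003).

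We address both difficulties for smooth functions of bounded means. First, we show that empirical likelihood is calibrated in relative terms whenever $\log(1/\alpha)=o(n)$, with no density or non-lattice condition. We know of no earlier nonparametric result with this range. Second, we construct from small subsets a statistic that is essentially the empirical likelihood statistic divided by an independent gamma variable. The subsampling noise is then accounted for by an $F$ distribution, at every level. We call the procedure the subsampled likelihood F-test (SLF). Third, we show for the mean that a valid test reading $T$ observations must inflate a p-value $e^{-\lambda}$ by a factor $\exp\{c\min(\lambda,\lambda^2/T)-C\}$. SLF matches this up to logarithmic factors in $T$.

Several ingredients are borrowed. Taking a single draw from each fresh set of small weighted subsets follows SDB. The gamma device is due to Huber (2017). The bias correction combines the generalized jackknife (Schucany, Gray and Owen, 1971) with randomized telescoping (Rhee and Glynn, 2015). The inner solver linearizes the constraint, as in Wood, Do and Broom (1996).

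Section 2 describes SLF for independent data and Section 3 gives its theory. Sections 4 and 5 do the same for time series. Section 6 is a discussion, and proofs are in the Appendix.

## 2 SLF for independent data

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical law $\mathbb P_n$. We test $\theta(P)=\theta_0$ for a functional $\theta$ with values in $\mathbb R^d$. The estimate $\theta(\mathbb P_n)$ is given. As in BLB and SDB, we have a routine that evaluates $\theta$ on a weighted sample. We assume that on $m$ points it takes time at most $Am^a$, where $A\ge2$ and $a\ge 1$ is an integer. Real arithmetic, standard functions, random draws and access to one observation have unit cost.

Identify a probability vector $q$ with the corresponding weighted sample. The empirical likelihood statistic and its p-value are
$$\Lambda_n=\inf\Big\{-2\sum_{i=1}^n\log(nq_i):\theta(q)=\theta_0\Big\},\qquad p_n=\bar H(\Lambda_n),$$
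where $\bar H(y)=\Pr(\chi^2_d>y)$. SLF does not compute $\Lambda_n$. It is built from the following two steps.

**The subset statistic.** Let $Q$ be uniform on $m$ points, let $z\ne0$, and let $h\in(0,1)$. Approximate the influence values at $q$ by
$$\tilde\iota_i(q)=h^{-1}\{\theta((1-h)q+h\delta_i)-\theta(q)\},$$
where $\delta_i$ is the unit mass at the $i$th point. Let $B$ be the inverse of the covariance matrix of $\tilde\iota(Q)$ under $Q$. Start from $q=Q$ and $\tau=0$, and repeat $\lceil4\log(1/h)\rceil+1$ times:
$$q_i\leftarrow\frac{\{1+\langle\tau,\tilde\iota_i(q)\rangle\}^{-1}}{\sum_j\{1+\langle\tau,\tilde\iota_j(q)\rangle\}^{-1}},\qquad\text{then}\quad\tau\leftarrow\tau+B\{\theta(q)-\theta(Q)+z\}.\tag{1}$$
Return $\tilde v(Q)=-2\sum_i\log(mq_i)/(m|z|^2)$. Return $0$ if a step is undefined or gives a nonpositive weight.

**One draw.** Put
$$M=4A^2,\quad k=4a+7,\quad c_j=\prod_{1\le i\le k,\ i\ne j}\frac{j}{j-i},\quad \pi_\nu=(1-2^{-a-2})2^{-(a+2)\nu}\ \ (\nu\ge0).$$
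A batch of level $\nu$ consists of $2k$ subsets, each formed by $2^\nu b$ draws with replacement from the data. Let $T_j$ be the average of $\tilde v$ over all unions of $j$ of these subsets, keeping repetitions and using $h=h_0\pi_\nu$.

Draw $\nu$ from $(\pi_\nu)$. Generate a batch of level $0$, with averages $T^0_j$, and an independent batch of level $\nu$, with averages $T_j$. Let $V$ be
$$\sum_{j=1}^kc_jT_j^0+\frac1{\pi_\nu}\sum_{j=1}^kc_j(T_{2j}-T_j),\tag{2}$$
truncated to $[1/M,M]$.

> **Algorithm 1 (SLF).** Input: a budget $\kappa\in\mathbb N$, a subset size $b$, a step $h_0$ and a radius $r$.
>
> 1. Put $z=\theta(\mathbb P_n)-\theta_0$. If $z=0$, return $\hat p=1$. If $|z|>r$, rescale $z$ to length $r$.
> 2. Generate independent draws $V$, declaring each a success with probability $V/M$. Stop at the $\kappa$th success, after $N$ draws.
> 3. Generate $G\sim\mathrm{Gamma}(N,1)$ and put $W=n|z|^2M\kappa/G$.
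> 4. Return the upper tail probability $\hat p$ of the $F(d,2\kappa)$ distribution at $W/d$.

### 2.1 Comparison of SLF, SDB and the bootstrap

We first determine how large the subsets must be for SDB to reproduce a bootstrap tail probability.

**Proposition 2.1.** *Let $P$ have bounded support in $\mathbb R$, mean $\mu$ and $\mathrm{Var}\{(X_1-\mu)^2\}>0$. Consider the root $\sqrt n(\bar X_n-\mu)$. Let $u_B$ and $u_S$ be the conditional probabilities that a bootstrap root and an SDB root with subset size $b\le n$ exceed $x$. Suppose $b,x\to\infty$ and $x=o(n^{1/6})$. Then, in probability, $u_S/u_B\to1$ if $b/x^4\to\infty$, and $u_S/u_B\to\infty$ if $b/x^4\to0$.*

Thus, in this range, a tail probability $e^{-\lambda}$ requires SDB subsets of size at least of order $\lambda^2$, and about $e^\lambda$ of them. Table 1 compares the costs, anticipating Section 3.

| Method | Target | Order of running time |
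|---|---|---|
| Bootstrap | bootstrap p-value | $ne^{\lambda}$ |
| SDB | bootstrap p-value | $\lambda^2e^{\lambda}$ |
| SLF | $p_n$ | $\lambda^2\log^3\lambda$ |

Table 1: Time to obtain a p-value of size $e^{-\lambda}$ within a constant factor, for a bounded mean and $\lambda=o(n^{1/3})$.

## 3 Theory for independent data

We assume that the statistics above are measurable and impose the following condition.

**(S)** There are a separable Hilbert space $\mathcal H$, a measurable $\mathcal H$-valued map $\phi$ with $\|\phi\|\le1$, and a function $g$ with these properties. Writing $\mu_Q=\int\phi\,dQ$, we have $\theta(Q)=g(\mu_Q)$ whenever $\|\mu_Q-\mu_P\|<1/A$. On this ball, $g$ has continuous derivatives of orders $1,\dots,4a+11$ bounded by $A$. The covariance matrix $\Sigma$ of $\iota=Dg(\mu_P)(\phi-\mu_P)$ under $P$ has eigenvalues at least $1/A$.

The algorithm does not use $\mathcal H$, $\phi$ or $g$. Condition (S) covers nondegenerate correlations and least squares coefficients for bounded data. It also covers regular estimating equations with smooth bounded scores and a unique root, such as logistic regression with bounded covariates. For these, take $\phi$ to be the rescaled score, viewed as a function of the parameter in a Sobolev space of high order, and apply the implicit function theorem. Nuisance parameters are allowed.

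Unless stated otherwise, $C$ and $1/c$ denote positive constants bounded by a power of $A$ whose exponent depends only on $a$ and $d$. Constants implied by $O(\cdot)$ are of the same kind.

**Theorem 3.1.** *Assume (S) and $\theta(P)=\theta_0$. For $0\le x\le c\sqrt n$,*
$$\left|\frac{\Pr(\Lambda_n>x^2)}{\Pr(\chi^2_d>x^2)}-1\right|\le C\,\frac{1+x}{\sqrt n}.$$

No skewness term of order $x^3/\sqrt n$ appears. Hence $p_n$ is a calibrated benchmark at all levels $e^{-o(n)}$. The next theorem is our main result. Its probabilities include the randomness of the algorithm.

**Theorem 3.2.** *Let $\kappa\ge1$ and $0<\delta\le1/(2\kappa)$. For suitable constants, Algorithm 1 with $r=c$, $b=\lceil C\log(1/\delta)\rceil$ and $h_0=c\delta$ has the following properties.*

*(i) For every data set, it reads at most $C\kappa\log(1/\delta)$ observations and takes time at most $C\kappa\log^{a+2}(1/\delta)$, both in expectation.*

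*(ii) If (S) holds, $\theta(P)=\theta_0$ and $\kappa\le cn$, then*
$$\sup_{0<\alpha<1}\left|\frac{\Pr(\hat p\le\alpha)}{\alpha}-1\right|\le C\left(\sqrt{\frac\kappa n}+\kappa\delta\right).$$

*(iii) Assume (S), but not necessarily $\theta(P)=\theta_0$. Outside a set of samples of probability at most $Ce^{-cn}$, the following holds whenever $|\theta(\mathbb P_n)-\theta_0|\le r$. Put $\lambda=1+\log(1/p_n)$. For each $\varepsilon>0$, with conditional probability at least $1-\varepsilon$,*
$$\left|\log\frac{\hat p}{p_n}\right|\le K\left\{\frac{\lambda}{\sqrt\kappa}+\min\Big(\lambda,\frac{\lambda^2}{\kappa}\Big)\right\},$$
*where $K$ depends only on $\varepsilon$ and $d$.*

For $\kappa\ge 2$, the choice $\delta=\kappa^{-2}$ gives a running time free of $n$ and a relative size error $O(\sqrt{\kappa/n}+1/\kappa)$ at all levels. As $\lambda\to\infty$, part (iii) gives $\log\hat p/\log p_n\to1$ if $\kappa\gg\lambda$, and $\hat p/p_n\to1$ if $\kappa\gg\lambda^2$.

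These budgets are nearly optimal, even for a mean on three points. Let $P_{v,m}$ be the law on $\{-1,0,1\}$ with mean $m$ and mass $1-v$ at $0$. Take $\theta$ to be the mean and $\theta_0=0$. Consider any randomized procedure that is told $\bar X_n$, reads observations adaptively, and returns a number $\tilde p\in[0,1]$.

**Theorem 3.3.** *There are absolute constants $c,C$ with the following property. Suppose that $\Pr(\tilde p\le\alpha)\le2\alpha$ under $P_{v,0}$ for all $\alpha>0$ and all $v\in[1/4,3/4]$. Let $C\le\lambda\le cn$, $1\le T\le cn$ and $m=\sqrt{\lambda/n}$. If under $P_{1/2,m}$ the procedure reads at most $T$ observations in expectation, then under this law*
$$\Pr\Big(\tilde p\ge p_n\exp\{c\min(\lambda,\lambda^2/T)-C\}\Big)\ge\frac12 .$$

Under this law, $\log(1/p_n)/\lambda\to1$ in probability when $\lambda\to\infty$ and $\lambda=o(n)$. So $T\gg\lambda$ is necessary to recover $\log p_n$, and $T\gtrsim\lambda^2$ is necessary to recover $p_n$ within a constant factor. The theorem places no limit on the computation done with the observations that are read.

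## 4 SLF for time series data

Let $\{X_t\}$ be strictly stationary with marginal law $P$. Cut the sample into $n'=\lfloor n/(L+J)\rfloor$ blocks of length $L$, separated by discarded gaps of length $J$. Treat each block as one observation, in the spirit of blockwise empirical likelihood (Kitamura, 1997). To evaluate $\theta$ on weighted blocks, spread each block's weight equally over its points. The point estimate, $\Lambda_{n'}$ and Algorithm 1 are now defined from the retained blocks.

## 5 Theory for dependent data

Let $\psi(J)$ be the supremum of $|\Pr(E_1\cap E_2)/\{\Pr(E_1)\Pr(E_2)\}-1|$ over events of positive probability with $E_1\in\sigma(X_t:t\le0)$ and $E_2\in\sigma(X_t:t>J)$.

**Theorem 5.1.** *Assume (S), with its last requirement replaced by $\mathrm{Cov}\{L^{-1}\sum_{t=1}^L\iota(X_t)\}\succeq I/(AL)$. Assume $n\psi(J)\le1$. Then Theorems 3.1 and 3.2 hold with $n'$ in place of $n$ and $(AL)^a$ in place of $A$, and with $2n\psi(J)$ added to the bounds in Theorem 3.1 and Theorem 3.2(ii).*

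Suppose that $\psi$ decays exponentially and that $\iota(X_t)$ has a positive definite long-run covariance. The mixing condition holds for finitely dependent series and for hidden Markov models driven by finite irreducible aperiodic chains. Take $J=\lceil\log^2n\rceil$, $L=\lceil\log^3n\rceil$ and $\delta=1/n$. Then a vanishing fraction of the data is discarded. For some $K$, all large $n$ and $\kappa\le n/\log^Kn$, the expected time is at most $\kappa\log^Kn$. The relative size error is at most $\sqrt{\kappa/n}\,\log^Kn$ at all levels.

## 6 Discussion

Under (S), the expected cost of a calibrated p-value is governed by the strength of the evidence one wishes to retain, and not by the sample size. Two facts produce this. Empirical likelihood has the correct tail throughout the moderate deviation range, and sampling until the $\kappa$th success gives the subsampling noise a known distribution.

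The results have limits. We require bounded features, a fixed dimension, a known bound $A$ and exact arithmetic. The constants in (2) are large and have not been optimized, and we report no simulations. The upper and lower bounds differ by a factor $\log\kappa$ in observations read, and by a power of $\log\kappa$ in time. Nonsmooth estimators, heavy tails and weaker mixing conditions are not covered.

## 7 Appendix: Proofs of theoretical results

### 7.1 Preliminaries

We use two published results.

**(F1)** For independent centered Hilbert-valued variables with norms at most $4$, $\Pr(\|\zeta_1+\dots+\zeta_m\|\ge s)\le2e^{-s^2/(32m)}$ (Pinelis, 1994, Theorem 3.5).

**(F2)** Consider $m$ i.i.d. centered vectors in $\mathbb R^d$, bounded by $C$, whose covariance has eigenvalues in $[1/2,2]$. Their normalized sum and the corresponding Gaussian vector give each convex set probabilities that differ by $O(m^{-1/2})$ (Bentkus, 2003). The Gaussian probability of the $t$-neighborhood of the boundary of a convex set is $O(t)$ (Ball, 1993).

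Define $\Phi=(2^{-j}\phi^{\otimes j})_{j\ge0}$, with values in the Hilbert space $\bigoplus_j\mathcal H^{\otimes j}$. Then $\|\Phi\|\le2$. Write
$$\eta_Q=\int\Phi\,dQ,\qquad \eta_n=\eta_{\mathbb P_n},\qquad \iota_y=Dg(y)(\phi-y).$$
Note that $\mu_Q=\mu(\eta_Q)$ for a linear map $\mu$ of norm $2$.

**Lemma 7.1.** *Assume (S). There are a radius $r=c$ and a symmetric matrix function $S(\eta,z)$, defined for $\|\eta-\eta_P\|\le r$ and $|z|\le r$, such that the following hold on this domain.*

*(a) $S$ has eigenvalues in $[2/M,M/2]$ and derivatives up to order $k+1$ bounded by $C$. Also $S(\eta_P,0)=\Sigma^{-1}$.*

*(b) For a probability measure $Q$, there is a unique $(\tau,y)$ in a fixed ball of radius $c$ about $(0,\mu_P)$ such that $dQ'=dQ/(1+\langle\tau,\iota_y\rangle)$ is a probability measure with $\mu_{Q'}=y$ and $\theta(Q')=\theta(Q)-z$. This pair is a smooth function of $(\eta_Q,z)$, and*
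$$2\int\log(1+\langle\tau,\iota_y\rangle)\,dQ=z^\top S(\eta_Q,z)z.\tag{3}$$

*(c) If $Q$ is uniform on $m$ points, then (3) is the minimum of $-2m^{-1}\sum_i\log(mq_i)$ subject to $\theta(q)=\theta(Q)-z$. For $z\neq0$ and $h\le c$,*
$$\tilde v(Q)=z^\top S(\eta_Q,z)z/|z|^2+O(h).$$

*Proof.* With $f=\langle\tau,\iota_y\rangle$, put
$$Y=\frac{\int\phi(1+f)^{-1}dQ}{\int(1+f)^{-1}dQ},\qquad \mathcal L(f)=\int\log(1+f)\,dQ+\log\int(1+f)^{-1}dQ,$$
$$\mathcal T(\tau,y)=\big(\tau+B\{g(Y)-g(\mu_Q)+z\},\,Y\big).$$
We have $f=s+\langle t,\phi\rangle$ with $t=Dg(y)^*\tau$ and $s=-\langle t,y\rangle$. Expand each integrand in powers of $\langle t,\phi\rangle$. Each integral becomes a linear function of $\eta_Q$, given by a series that converges geometrically for $|s|,\|t\|\le1/8$. These series extend $\mathcal T$ and $\mathcal L$ to all $\eta$ near $\eta_P$. Their derivatives up to order $4a+10$, jointly in all arguments, are bounded by $C$.

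At $(\tau,y,\eta,z,B)=(0,\mu_P,\eta_P,0,\Sigma^{-1})$, the derivative of $\mathcal T$ in $(\tau,y)$ is
$$(\dot\tau,\dot y)\mapsto(0,-\mathrm{Cov}_P(\phi,\iota)\dot\tau).$$
It has operator norm at most $1/4$ for the norm $4A|\tau|+\|y\|$. Hence, for some $r_1=c$, $\mathcal T$ is a $1/2$-contraction on the ball of radius $r_1$ about $(0,\mu_P)$, provided $\eta,z,B$ are within $r_1$ of the values above. It maps the ball into itself if $\|\eta-\eta_P\|,|z|\le r$, with $r/r_1$ a small enough constant $c$.

The fixed point does not depend on $B$. By the implicit function theorem, its derivatives up to order $4a+10$ are bounded by $C$. At the fixed point, $Y=y$ gives $\int f(1+f)^{-1}dQ=0$, and so $\int(1+f)^{-1}dQ=1$. Thus fixed points are exactly the pairs described in (b).

Let $\ell(\eta,z)$ be the value of $\mathcal L$ at the fixed point, and set
$$S(\eta,z)=2\int_0^1(1-s)\nabla_z^2\ell(\eta,sz)\,ds.$$
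For a probability measure $Q$, the fixed point at $z=0$ is $(0,\mu_Q)$. Moreover $\tau=\Sigma_Q^{-1}z+O(|z|^2)$, where $\Sigma_Q=\mathrm{Cov}_Q(\iota_{\mu_Q})$. Since $\mathcal L(f)=\frac12\mathrm{Var}_Q(f)+O(\|f\|_\infty^3)$, we get $\ell(\eta_Q,z)=\frac12z^\top\Sigma_Q^{-1}z+O(|z|^3)$. Taylor's formula gives (3) and $S(\eta_P,0)=\Sigma^{-1}$. The eigenvalues of $\Sigma^{-1}$ lie in $[A^{-2},A]$, so (a) follows after decreasing $r$.

For (c), consider feasible vectors $q$ whose objective is at most (3). By Pinsker's inequality they are within $C|z|$ of $Q$ in total variation, and $\theta$ is smooth there. So a minimizer exists and has positive weights. Its influence values have covariance at least $cI$, so the constraints have full rank. With $y=\mu_q$, Lagrange's condition reads $1/(mq_i)=1+\langle\tau,\iota_y\rangle$ at the $i$th point. Then
$$c|\tau|^2\le\int\langle\tau,\iota_y\rangle^2dq=\int\langle\tau,\iota_y\rangle\,d(Q-q)\le C|\tau||z|.$$
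For small $r$, the pair $(\tau,y)$ lies in the ball, and hence is the fixed point.

Finally, $\tilde\iota(q)=\iota_{\mu_q}+O(h)$. Thus the matrix $B$ in (1) is within $r_1$ of $\Sigma^{-1}$ for small $r$ and $h$, and (1) applies $\mathcal T$ to $(\tau,\mu_q)$ with an error $O(|\tau|h)$. The distances $e_j$ to the fixed point satisfy $e_0\le C|z|$ and $e_{j+1}\le e_j/2+Ch(|z|+e_j)$. Therefore the iterates stay in the ball and $e_j\le C|z|\{(3/4)^j+h\}$.

The output is $2\mathcal L(\tilde f)/|z|^2$, where $\tilde f$ is the function $\langle\tau,\tilde\iota\rangle$ used in the last update. If $f$ is its value at the fixed point, then $\|f\|_\infty\le C|z|$ and $\|\tilde f-f\|_\infty\le C|z|h$. Since $D\mathcal L(0)=0$, we obtain $|\mathcal L(\tilde f)-\mathcal L(f)|\le C|z|^2h$. $\square$

From now on let $E=\{\|\eta_n-\eta_P\|\le r/(4A)\}$. By (F1), $\Pr(E^c)\le2e^{-cn}$. On $E$ we have $|\theta(\mathbb P_n)-\theta(P)|\le r/2$.

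### 7.2 Proof of Theorem 3.1

By adjusting the constants, we may assume $n\ge C$. For $\|\eta-\eta_P\|\le r/(4A)$, put
$$z(\eta)=g(\mu(\eta))-\theta_0,\qquad\rho(\eta)=S(\eta,z(\eta))^{1/2}z(\eta).$$
The first two derivatives of $\rho$ are bounded by $C$, and $\rho(\eta_P)=0$. On $E$, Lemma 7.1 gives $\Lambda_n=|R|^2$ with $R=\sqrt n\rho(\eta_n)$.

*Step 1: an exact change of measure.* For small $\tau$, let $dQ=(1+\langle\tau,\iota\rangle)dP$. The map $\tau\mapsto w=\rho(\eta_Q)$ has derivative $\Sigma^{1/2}$ at $0$. Hence every $w$ with $|w|\le c_0$ arises from some $|\tau|\le C|w|$, where $c_0$ is a constant that we may decrease below.

Put $\xi=D\rho(\eta_Q)(\Phi-\eta_Q)$. Under $Q$, this vector is centered, bounded by $C$, and has covariance $I+O(|w|)$. We claim that
$$\log\frac{dQ}{dP}=\frac{|w|^2}2+\langle w,\xi\rangle.\tag{4}$$

Fix a point $\omega$ and let $Q_s=(1-s)Q+s\delta_\omega$. Let $(\tau_s,y_s)$ be the pair in Lemma 7.1(b) for $Q_s$ and $z=\theta(Q_s)-\theta_0$. By uniqueness, $(\tau_0,y_0)=(\tau,\mu_P)$. With $f_s=\langle\tau_s,\iota_{y_s}\rangle$, equation (3) gives
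$$\tfrac12|\rho(\eta_{Q_s})|^2=\int\log(1+f_s)\,dQ_s.$$
Differentiating at $s=0$,
$$\langle w,\xi(\omega)\rangle=\log(1+f_0(\omega))-\tfrac12|w|^2+\int\dot f_0\,dP.$$
The last integral equals $-\langle\tau,Dg(\mu_P)\dot y_0\rangle$. It vanishes because $g(y_s)=\theta_0$ for all $s$. This proves (4).

*Step 2: one cube.* Partition $\mathbb R^d$ into unit cubes. Let $D$ be a nonempty intersection of a cube with $\{v:|v|>x\}$, and let $u$ be a point of smallest norm in its closure. If $u+v\in D$, then $|u+v|\ge|u|$, and so
$$-\langle u,v\rangle\le|v|^2/2\le d/2.\tag{5}$$

Suppose $|u|\le c_0\sqrt n$, and take $Q$ from Step 1 with $w=u/\sqrt n$. Put $Z_n=n^{-1/2}\sum_i\xi(X_i)$ and $U=\sqrt n(\eta_n-\eta_Q)$. On $E$, Taylor's formula gives $R=u+Z_n+\Delta$ with $|\Delta|\le C\|U\|^2/\sqrt n$. By (4),
$$\Pr(E,\ R\in D)=e^{-|u|^2/2}\,\mathbb E_Q\big[e^{-\langle u,Z_n\rangle};\ E,\ u+Z_n+\Delta\in D\big].\tag{6}$$

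We first remove $E$ and $\Delta$ from the expectation. Split the sample into two halves. If $\|U\|^2\ge j$, the contribution of one half to $U$ has norm at least $\sqrt j/2$. Apply (F1) to that half. Conditionally on it, apply (F2) to the other half, noting that $\partial D$ lies in the boundaries of two convex sets. This gives
$$\Pr{}_Q\big(\|U\|^2\ge j,\ \mathrm{dist}(u+Z_n,\partial D)\le t\big)\le Ce^{-j/128}(t+n^{-1/2}).$$

If exactly one of $u+Z_n$ and $u+Z_n+\Delta$ lies in $D$, then $u+Z_n$ is within $|\Delta|$ of $\partial D$. In that case (5) gives, for small $c_0$,
$$-\langle u,Z_n\rangle\le d/2+|u||\Delta|\le d/2+\|U\|^2/256.$$
Summing over the events $j\le\|U\|^2<j+1$, removing $\Delta$ changes the expectation in (6) by at most
$$Cn^{-1/2}\sum_{j\ge0}(j+1)e^{-j/256}=O(n^{-1/2}).$$
For small $c_0$ we also have $\Pr_Q(E^c)\le2e^{-cn}$. By (5), removing $E$ then costs another $O(n^{-1/2})$.

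What remains is $\mathbb E_QF(Z_n)$, where $F(v)=e^{-\langle u,v\rangle}1\{u+v\in D\}$. This function is bounded by $e^{d/2}$, and each of its upper level sets is a convex set with a convex subset removed. By (F2), we may replace $Z_n$ by a Gaussian vector with covariance $I+O(|w|)$, at a cost $O(n^{-1/2})$. On the support of $F$, its density is $1+O(|w|)$ times that of the standard Gaussian measure $\gamma$. Also $e^{-|u|^2/2}\int F\,d\gamma=\gamma(D)$. Therefore
$$|\Pr(E,\ R\in D)-\gamma(D)|\le Cn^{-1/2}\big\{e^{-|u|^2/2}+|u|\gamma(D)\big\}.\tag{7}$$

*Step 3: summation.* At most $C(1+x+j)^{d-1}$ cubes have $x+j\le|u|<x+j+1$. Since $\bar H(x^2)\asymp(1+x)^{d-2}e^{-x^2/2}$,
$$\sum_De^{-|u|^2/2}\le C(1+x)\bar H(x^2),\qquad\sum_D|u|\gamma(D)\le\int_{|v|>x}|v|\,d\gamma\le C(1+x)\bar H(x^2).$$
The events $E^c$ and $E\cap\{|R|>c_0\sqrt n\}$ have probability $O(e^{-cn})$, by (F1) and the Lipschitz property of $\rho$. The same bound holds for $\gamma(|v|>c_0\sqrt n)$. These terms are $O(n^{-1/2})\bar H(x^2)$ when $x/\sqrt n$ is below a small enough constant. Summing (7) completes the proof. $\square$

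### 7.3 Proof of Theorem 3.2

Write $\mathbb E^*$ for expectation given the data.

**Lemma 7.2.** *Assume (S). The constants in $b$ and $h_0$ can be chosen so that, on $E$ and for $0<|z|\le r$,*
$$|\mathbb E^*V/v-1|\le\delta,\qquad\text{where } v=z^\top S(\eta_n,z)z/|z|^2.$$

*Proof.* Put $\bar v(\eta)=z^\top S(\eta,z)z/|z|^2$ if $\|\eta-\eta_P\|\le r$, and $\bar v(\eta)=0$ otherwise. Replace $\tilde v(Q)$ by $\bar v(\eta_Q)$ in (2), omit the truncation, and write the result as $\bar V=D_*+D_\nu/\pi_\nu$.

We first show that $D_\nu$ would vanish if $\bar v$ were a polynomial of degree at most $k$. Let $\eta^1,\dots,\eta^{2k}$ be the means of $\Phi$ over the subsets. Evaluate an $s$-linear form, $1\le s\le k$, at the average of $j$ of them, and average over the choices. A term involving $i$ distinct subsets receives the coefficient
$$j^{-s}\,\frac{j(j-1)\cdots(j-i+1)}{2k(2k-1)\cdots(2k-i+1)},\qquad1\le i\le s.$$
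So $T_j$ is a polynomial in $1/j$ of degree at most $k-1$. The $c_j$ are the Lagrange weights for evaluating such a polynomial at zero, both from the nodes $1/j$ and from the nodes $1/(2j)$. Hence $\sum_jc_j(T_{2j}-T_j)=0$.

Call a batch of level $\nu$ good if all its subset means are within $\epsilon2^{-\nu/4}$ of $\eta_n$, where $\epsilon\le r/2$. Expand $\bar v$ about $\eta_n$ to order $k$. Since $(k+1)/4=a+2$ and $\sum_jc_j=1$, good batches satisfy
$$|D_\nu|\le C(\epsilon2^{-\nu/4})^{k+1}\le C\epsilon\pi_\nu,\qquad|D_*-v|\le C\epsilon.$$
Fix $\epsilon=c$ so that $|\bar V-v|\le1/(2M)$ when both batches are good. In that case (2) equals $\bar V+O(h_0)$ by Lemma 7.1(c). For small $h_0$ it is not truncated, because $v\in[2/M,M/2]$.

By (F1), a batch of level $\nu$ fails to be good with probability at most $\beta_\nu=4k\exp(-\epsilon^2b2^{\nu/2}/32)$. Since $D_*$ and $D_\nu$ are always bounded by $C$, the variable $\bar V$ is integrable and
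$$|\mathbb E^*V-\mathbb E^*\bar V|\le Ch_0+C\sum_{\nu\ge0}\beta_\nu\le\delta/M$$
for suitable $h_0=c\delta$ and $b=\lceil C\log(1/\delta)\rceil$.

Finally, let $m_\nu$ be the conditional mean of $\sum_jc_jT_j$ at level $\nu$, computed with $\bar v$. Then $\mathbb E^*D_*=m_0$ and $\mathbb E^*D_\nu=m_{\nu+1}-m_\nu$. The law of large numbers and bounded convergence give $m_\nu\to v$. Thus $\mathbb E^*\bar V=v$. $\square$

*Proof of (i).* Each draw succeeds with probability at least $M^{-2}$, so $\mathbb E^*N\le M^2\kappa$. A batch of level $\nu$ reads $O(2^\nu b)$ observations. It takes time $O\{(2^\nu b)^{a+1}\log(1/(h_0\pi_\nu))\}$. Average these bounds over $\pi_\nu$ and apply Wald's identity.

*Proof of (ii).* Given the data, the successes are independent with probability $\mathbb E^*V/M$. We may regard $G$ as the time of the $\kappa$th success when draws occur at the points of a unit-rate Poisson process. By thinning, $\Gamma=G\,\mathbb E^*V/M$ has the $\mathrm{Gamma}(\kappa,1)$ law for every data set (Huber, 2017). Hence
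$$W=\kappa Y/\Gamma,\qquad Y=n|z|^2\,\mathbb E^*V,\tag{8}$$
with $\Gamma$ independent of the data. If $z=0$, put $Y=W=0$. We always have $Y\le Cn$. On $E$, Lemmas 7.1 and 7.2 give $|Y-\Lambda_n|\le\delta\Lambda_n$.

Let $w_\alpha/d$ be the upper $\alpha$-quantile of $F(d,2\kappa)$, and put $f(y)=\Pr(\Gamma\le\kappa y/w_\alpha)$. With $\chi^2\sim\chi_d^2$,
$$\Pr(\hat p\le\alpha)=\mathbb Ef(Y),\qquad\alpha=\mathbb Ef(\chi^2).$$
The function $f$ is increasing and $f(0)=0$. Also $f(y)/y^\kappa$ is decreasing, because $\Pr(\Gamma\le t)/t^\kappa$ is proportional to $\int_0^1s^{\kappa-1}e^{-st}ds$. This has three consequences, all uniform in $\alpha$.

First, $f((1\pm\delta)y)=\{1+O(\kappa\delta)\}f(y)$.

Second, Chebyshev's association inequality under the $\chi^2_{d+2\kappa}$ law gives
$$\mathbb E\{(1+\chi)f(\chi^2)\}\le\alpha(1+\sqrt{d+2\kappa}).\tag{9}$$

Third, $\alpha\ge f(\kappa)\bar H(\kappa)\ge ce^{-\kappa}f(\kappa)$. Therefore, if $\kappa/n$ is below a small enough constant,
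$$e^{-cn}f(Cn)\le C\alpha\,e^{-cn}(Cn/\kappa)^\kappa\le C\alpha/\sqrt n.\tag{10}$$

Let $y_1=cn$ lie within the range of Theorem 3.1 for $x^2$, and put $Y_0=\min(\Lambda_n,y_1)$. Outside an event of probability $O(e^{-cn})$, we have $|Y-Y_0|\le\delta Y_0$. By the first consequence and (10),
$$\mathbb Ef(Y)=\{1+O(\kappa\delta)\}\mathbb Ef(Y_0)+O(\alpha/\sqrt n).$$
Now $\mathbb Ef(Y_0)=\int_0^{y_1}\Pr(\Lambda_n>y)\,df(y)$ and $\alpha=\int_0^\infty\bar H(y)\,df(y)$. Use Theorem 3.1 for $y\le y_1$, and $1\le C\sqrt{y/n}$ for $y>y_1$. By (9),
$$|\mathbb Ef(Y_0)-\alpha|\le\frac C{\sqrt n}\int_0^\infty(1+\sqrt y)\bar H(y)\,df(y)\le\frac C{\sqrt n}\mathbb E\{(1+\chi)f(\chi^2)\}\le C\alpha\sqrt{\frac\kappa n}.$$
This proves (ii).

*Proof of (iii).* Here $K$ denotes constants depending only on $d$. Stochastic orders refer to $\Gamma$ and are uniform in all other quantities. The hazard rate of $\chi^2_d$ at $y$ is at most $K(1+y^{-1/2})$, so
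$$|\log\bar H(ty)-\log\bar H(y)|\le K(1+y)|t-1|\qquad(t,y\ge0).\tag{11}$$
On $E$, under the hypothesis of (iii), equation (8) and the two lemmas give $W=\Lambda_n\{1+O_P(\kappa^{-1/2})\}$. Since $1+\Lambda_n\le K\lambda$, it follows that $\log\{\bar H(W)/p_n\}=O_P(\lambda/\sqrt\kappa)$.

Next, $\hat p$ is the mean of $\bar H(W\Gamma'/\kappa)$ over an independent copy $\Gamma'$ of $\Gamma$. Put $s=K(1+W)=O_P(\lambda)$. By (11) and Jensen's inequality,
$$-s/\sqrt\kappa\le\log\{\hat p/\bar H(W)\}\le\min\big\{s,\ \log\mathbb Ee^{s|\Gamma'/\kappa-1|}\big\}.$$
For $s\le\kappa/2$, the gamma moment generating function bounds the last logarithm by $s/\sqrt\kappa+2s^2/\kappa$. For $s>\kappa/2$, use $s\le2s^2/\kappa$. This proves (iii). $\square$

### 7.4 Proof of Theorem 3.3

All constants in this proof are absolute. Put $S_j=X_1+\dots+X_j$ and $y=S_n^2/n$. By exchangeability, we may assume that the procedure reads $X_1,X_2,\dots$ in order.

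Let $N_+$ and $N_-$ count the observations equal to $1$ and $-1$, and let $N_*=N_++N_-$. Maximizing the likelihood over laws with equal masses at $\pm1$, and using Pinsker's inequality, gives
$$\Lambda_n\ge2\sum_\pm N_\pm\log(2N_\pm/N_*)\ge S_n^2/N_*.$$
The first inequality is an equality if $N_+,N_->0$.

Suppose that $\tilde p<e^\Delta p_n$ with probability above $1/2$ under $P_1=P_{1/2,m}$. We bound $\Delta$ from below. Put $t=\lceil8T\rceil\le n/2$. By the Markov and Chebyshev inequalities, with probability at least $1/4$ this event occurs, at most $t$ observations are read, $|S_n-nm|\le C\sqrt n$, and $N_*\le n/2+C\sqrt n$. Then $|y-\lambda|\le C\sqrt\lambda$ and $\Lambda_n\ge2y-C\lambda/\sqrt n$. Since $\bar H(u)\le u^{-1/2}e^{-u/2}$ for $d=1$, it follows that
$$\tilde p\le C\lambda^{-1/2}\exp(-y+\Delta+C\lambda/\sqrt n).\tag{12}$$

Let $E_1$ be the event that (12) holds, at most $t$ observations are read, and $|S_n-nm|\le C\sqrt n$. It has probability at least $1/4$. It is determined by $X_1,\dots,X_t$, $S_n-S_t$ and the procedure's own randomness. Likelihood ratios below refer to these variables.

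Let $0<\epsilon\le1/4$, $v=1/2+\epsilon$ and $P_2=P_{v,m}$. Under $P_1$, the log-likelihood ratio of $P_2$ to $P_1$ for $X_1,\dots,X_t$ has mean at least $-Ct\epsilon^2$ and variance at most $Ct\epsilon^2$. The lattice local limit theorem holds uniformly for three-point laws whose masses are bounded below (Petrov, 1975, Chapter VII). It shows that the two mass functions of $S_n-S_t$ are comparable within $C\sqrt n$ of their common mean. Hence
$$dP_2/dP_1\ge ce^{-CT\epsilon^2}$$
on a subset of $E_1$ of $P_1$-probability at least $1/8$. Because $y$ ranges over an interval of length $C\sqrt\lambda$, a further subset $E_2$ has probability at least $c/\sqrt\lambda$ and satisfies $y\in[y_0,y_0+1]$ for some $y_0\ge\lambda/2$.

Now tilt $P_2$ to have mean zero. Put
$$P_0(x)=e^{-\beta x}P_2(x)/Z,\qquad\beta=\operatorname{artanh}(m/v),\qquad Z=1-v+\sqrt{v^2-m^2}.$$
Then $P_0=P_{v_0,0}$ with $v_0\in[1/4,3/4]$. Since $\beta=m/v+O(m^3)$ and $Z\le1-m^2/(2v)$, on $E_2$ we have
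$$\log\frac{dP_0}{dP_2}=-\beta S_n-n\log Z\ge-\frac{S_n^2}{2nv}-\frac{C\lambda^2}n\ge-(1-\epsilon)y-\frac{C\lambda^2}n.$$
Apply the assumed validity under $P_0$ at the level given by (12) with $y=y_0$. This yields
$$C\lambda^{-1/2}e^{-y_0+\Delta+C\lambda/\sqrt n}\ge P_0(E_2)\ge c\lambda^{-1/2}e^{-(1-\epsilon)y_0-CT\epsilon^2-C\lambda^2/n}.$$
Using $\lambda/\sqrt n\le1+\lambda^2/n$, we obtain
$$\Delta\ge\epsilon\lambda/2-CT\epsilon^2-C\lambda^2/n-C.$$
Take $\epsilon=\min\{1/4,\lambda/(4CT)\}$. If $\lambda/n$ and $T/n$ are small enough, the right side is at least $c\min(\lambda,\lambda^2/T)-C$. Any smaller $\Delta$ gives a contradiction, which proves the theorem. $\square$

### 7.5 Proof of Theorem 5.1

For the law of one block, replace $\phi$ by its block average. Then (S) and the bound on evaluation time hold with $(AL)^a$ in place of $A$. So Theorems 3.1 and 3.2 apply to $n'$ independent blocks.

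The inequalities defining $\psi(J)$ extend from rectangles to the product $\sigma$-field by the monotone class theorem. By induction, the joint law of the actual blocks lies between $(1-\psi(J))^{n'}$ and $(1+\psi(J))^{n'}$ times the product law. Both factors are within $2n\psi(J)$ of $1$. This transfers the unconditional probability bounds. The statements conditional on the data are unchanged. $\square$

### 7.6 Proof of Proposition 2.1

Constants here depend on $P$. Let $\sigma^2$, $s_n^2$ and $s_b^2$ be the population, sample and subset variances, and let $\bar\Psi$ be the standard normal upper tail.

For $x=o(n^{1/6})$, Cramér's theorem gives a normal tail with relative error $o(1)$. It holds uniformly over laws with a common bounded support and variance bounded below (Petrov, 1975, Chapter VIII). By Bernstein's inequality, subsets with $s_b<\sigma/2$ contribute at most $\exp\{-(2-o(1))x^2/\sigma^2\}$ to $u_S$, which is $o_P(u_B)$. Hence
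$$\frac{u_S}{u_B}=\{1+o_P(1)\}\,\mathbb E^*\left[\frac{\bar\Psi(x/s_b)}{\bar\Psi(x/s_n)};\ s_b\ge\sigma/2\right]+o_P(1).$$
When $s_n\ge\sigma/2$, the logarithm of the ratio inside the expectation is at most $Cx^2|s_b^2-s_n^2|$ in absolute value. Hoeffding's inequality for sampling without replacement shows that $\sqrt b(s_b^2-s_n^2)$ has uniformly sub-Gaussian tails. This proves the first claim.

If $b/x^4\to0$, then $b=o(n)$. By the central limit theorem for simple random sampling, the event $s_b^2\ge s_n^2+b^{-1/2}$ has conditional probability bounded away from zero, with probability tending to one. On this event the ratio is at least $\exp(cx^2/\sqrt b)$, which tends to infinity. $\square$
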